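# Following a Noisy Leader: Nearly Sharp Gap-Free Regret under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Leader (FTL) performs well in forecast combination, but its guarantees for dependent data deteriorate as experts become similar and losses become persistent. We study bounded losses that are independent given an environment process, and whose pairwise differences have a bounded conditional signal-to-noise ratio. This covers bounded squared errors when the target contains noise that does not feed back into the forecasts. With $K$ experts and $T$ rounds, FTL has expected regret $O(\sqrt{KT\log T})$ in every such environment, with no gap, stationarity or mixing assumption. For stationary environments with dependence range $\tau$, where $\tau$ is at least a constant times $\log^2(KT)$, the worst-case regret is $\min\{T,\sqrt{KT},\sqrt T+K\tau\}$ up to logarithmic factors. The cost of dependence is thus additive, and it is linear in the number of experts. If the law of the noise is constant over time, the i.i.d. rate $O(\sqrt{T\log K})$ holds however persistent the conditional means are. Finally, without the noise assumption, we obtain $O(\sqrt{KT\log T})$ regret for bounded losses driven by any stationary reversible Markov chain with nonnegative spectrum, whatever its mixing time.

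## 1 Introduction

A forecaster who holds many models can always use the one with the best record so far. This rule, called *Follow-the-Leader* (FTL), has no tuning parameter. It can have linear regret on adversarial data, yet it often does well on economic time series, which are far from independent.

Ballarin, Grigoryeva and Li (2025) document this for large ensembles of randomly drawn echo state networks. For stationary $\varphi$-mixing losses, they prove a regret bound of order $\theta\log K/\Delta^2$. Here $\Delta$ is the gap between the two smallest expected losses, and $\theta$ grows with the sum of the mixing coefficients. They point out two observations that this bound does not explain: FTL works when the gaps appear very small, and its simulated regret hardly responds to persistence. They ask for an analysis that accounts for both.

Mixing alone cannot supply one, because FTL can have linear regret on a one-dependent sequence (Remark 2.2). We show that exogenous noise can. Suppose that the losses are independent given an environment, and that in no single round is the expected advantage of one expert over another much larger than the noise in that advantage. The environment may contain trends, breaks, seasonality and long memory. We prove the following bounds.

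| Environment | Expected regret of FTL | Result |
|---|---|---|
| Arbitrary | $O(\sqrt{KT\log T})$ | Theorem 3.1(i) |
| Stationary, independent at lag $\tau$ | $O(\sqrt{T\log K}+K\tau\log^2T)$ | Theorem 3.1(ii) |
| Arbitrary means, constant noise law | $O(\sqrt{T\log K})$ | Theorem 3.1(iii) |

Theorem 3.2 shows that the first two rows together are sharp up to logarithmic factors, once $\tau$ exceeds a constant multiple of $\log^2(KT)$. With few experts, therefore, no amount of persistence changes the $\sqrt T$ rate by more than a logarithm. With many experts, even a polylogarithmic dependence range can make the regret almost linear. Theorem 3.3 gives the first bound for a class of Markov losses that need not contain exogenous noise.

For i.i.d. loss vectors, FTL has regret $O(\log K/\Delta)$ and $O(\sqrt{T\log K})$ (Degenne and Perchet, 2016; Kotłowski, 2018). Suitably tuned Hedge attains the second rate on every sequence (Cesa-Bianchi and Lugosi, 2006), and much work makes such algorithms adapt to easy data (de Rooij et al., 2014; Koolen et al., 2016; Mourtada and Gaïffas, 2019). Agarwal and Duchi (2013) convert regret into risk bounds under mixing. Ziemann and Tu (2022) remove the mixing time from the leading term of the risk in well-specified regression. These results do not bound the regret of FTL itself on dependent data without a gap.

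The closest earlier work concerns artificial perturbations of the leader. Noise drawn independently for each expert gives logarithmic dependence on $K$ (Kalai and Vempala, 2005; Devroye et al., 2013; van Erven et al., 2014). Noise in a forecast target is different, since all experts share it. Li and Tewari (2018) analyze one shared perturbation, the random subsampling of past rounds. Using Littlewood–Offord theory, they obtain a bound of order $K^2\sqrt T$ up to logarithms, and they observe that some polynomial dependence on $K$ is unavoidable. Corollary 3.3 improves their $K^2$ to $\sqrt K$.

Our proofs bound regret by the curvature of a smoothed potential, in the spirit of Abernethy et al. (2014). We then use the fact that a random sum whose entropy grows slowly is almost invariant under its own increments. That principle comes from random walks on groups and in random environments (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

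Section 2 states the assumptions, Section 3 the results, and Section 4 the remaining questions. The appendix contains all proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the maximum norm on $\mathbb R^K$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $K,T\ge2$.

## 2 Preliminaries

### 2.1 Prediction with Experts

In round $t$, the forecaster chooses a probability vector $\omega_t$ on $[K]$ and then observes a loss vector $\ell_t$. Let $L_t=\ell_1+\dots+\ell_t$. The regret against the best expert in hindsight is

$$R_T=\sum_{t=1}^T\langle\omega_t,\ell_t\rangle-\min_kL_T^{(k)}.$$

FTL spreads its weight equally over the minimizers of $L_{t-1}$. Our upper bounds hold for any way of breaking ties that uses only the past.

### 2.2 Assumptions on the Losses

**Assumption 1 (Conditional independence).** There is a process $U=(U_t)_{t\in\mathbb Z}$, called the *environment*, such that the vectors $\ell_t\in[0,1]^K$ are independent over time given $U$.

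The forecaster need not observe $U$, and dependence across experts is unrestricted. Write $\mu_t=\mathbb E[\ell_t\mid U]$ and $\xi_t=\ell_t-\mu_t$.

**Assumption 2 (Bounded signal-to-noise ratio).** There is $\kappa>0$ such that, almost surely, for all $t,j,k$,

$$|\mu_t^{(j)}-\mu_t^{(k)}|\le\kappa\,\mathbb E\big[\,|\xi_t^{(j)}-\xi_t^{(k)}|\ \big|\ U\big].$$

Assumption 2 does not require the experts to be separated. Two experts may be identical, or arbitrarily close.

**Assumption 3 (Temporal structure).** One of the following holds.

- **(i)** No further restriction is imposed.
- **(ii)** The process $U$ is strictly stationary, and the law of $\ell_t$ given $U$ is a fixed measurable function of $U_t$.
- **(iii)** The law of $\xi_t$ given $U$ does not depend on $t$.

In case (ii), let $\beta(\tau)$ be the total variation distance between the joint law of $(U_s)_{s\le0}$ and $(U_s)_{s\ge\tau}$ and the product of their laws. It is at most the corresponding $\varphi$-mixing coefficient (Bradley, 2005).

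**Remark 2.1 (Squared errors).** Let $\ell_t^{(k)}=(Y_{t+1}-\widehat Y_{t+1}^{(k)})^2$, with outcomes and forecasts in $[0,1]$. Suppose that the forecasts are functions of $U$. Suppose also that, given $U$, the outcomes are independent with mean absolute deviation at least $\sigma$. Since

$$\ell_t^{(j)}-\ell_t^{(k)}=\big(\widehat Y^{(j)}_{t+1}-\widehat Y^{(k)}_{t+1}\big)\big(\widehat Y^{(j)}_{t+1}+\widehat Y^{(k)}_{t+1}-2Y_{t+1}\big),$$

Assumptions 1–2 hold with $\kappa=1/\sigma$. The experts may be any fixed filters of the regressors, including reservoirs, and all may be misspecified. The environment may contain the entire path of the economy, provided that the target is recorded with an independent error that the experts do not see.

**Remark 2.2 (Feedback).** Let the $Y_t$ be i.i.d. uniform on $\{1/4,3/4\}$, and let two experts forecast $Y_{t+1}$ by $Y_t\pm1/4$. Their squared errors form a stationary one-dependent sequence, and $L^{(1)}_{t-1}-L^{(2)}_{t-1}=Y_1-Y_t$. With probability at least $1/4$, round $t$ starts with a tie and ends with a difference of $1/2$. By (A.5) below, $\mathbb ER_T\ge T/16$. Hence neither fast mixing nor an unpredictable target suffices by itself.

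## 3 Online Learning Guarantees without a Gap

### 3.1 Bounds for Follow-the-Leader

Let $r\ge1$ be the dimension of a fixed subspace $V\subseteq\mathbb R^K$ that almost surely contains every $\xi_t$. One may always take $r=K$.

**Theorem 3.1.** *Let Assumptions 1–2 hold and put $n=\lceil1+\kappa\rceil$. FTL satisfies the following.*

**(i)** *Under Assumption 3(i),*

$$\mathbb ER_T\le4+8n^2\sqrt{rT\log T}.$$

**(ii)** *Under Assumption 3(ii), for every integer $\tau\ge1$,*

$$\mathbb ER_T\le Cn^2\sqrt{T\log K}+Cn^3\big(r\tau\log^2T+T\beta(\tau)\big).$$

**(iii)** *Under Assumption 3(iii),*

$$\mathbb ER_T\le Cn^2\sqrt{T\log K}.$$

**Remark 3.1.** If $\beta(s)\le e^{-s/\tau_0}$ with $\tau_0\ge1$, then (ii) gives $O(\sqrt{T\log K}+r\tau_0\log^3T)$ for fixed $\kappa$. The leading term does not involve $\tau_0$, although the cumulative losses may fluctuate on the scale $\sqrt{\tau_0T}$.

**Remark 3.2.** In Remark 2.1, suppose that all experts are fixed affine functions of $J$ common regressors. Then one may take $r\le J+2$, so (i) does not depend on the number of experts. It applies, for example, to all $2^J$ subset regressions with frozen coefficients.

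### 3.2 Lower Bounds

The polynomial dependence on $K$ is necessary, even for binary forecasting problems. Write $\lambda=\log(KT)$.

**Theorem 3.2.** *There are absolute constants $c,C_0>0$ with the following property. For every integer $\tau$ with $C_0\lambda^2\le\tau\le T$, there is a problem with binary outcomes, binary forecasts and squared loss that satisfies Assumptions 1, 2 and 3(ii), with $\kappa=1$ and $\beta(\tau)=0$, on which FTL has*

$$\mathbb ER_T\ge c\min\Big\{\frac T\lambda,\ \sqrt{KT},\ \frac{K\tau}{\sqrt\lambda}\Big\}.$$

Let $\mathcal R(T,K,\tau)$ be the supremum of the expected regret of FTL over all processes satisfying Assumptions 1, 2 and 3(ii) with $\kappa=1$ and $\beta(\tau)=0$.

**Corollary 3.1.** *If $C_0\lambda^2\le\tau\le T$, then*

$$\frac c\lambda\ \le\ \frac{\mathcal R(T,K,\tau)}{\min\{T,\ \sqrt{KT},\ \sqrt T+K\tau\}}\ \le\ C\lambda^2.$$

**Remark 3.3.** For $K=T$ and $\tau$ of order $\log^2T$, FTL can have regret $cT/\log T$, whereas tuned Hedge has regret $O(\sqrt{T\log T})$. In the construction, different pairs of experts take turns at being both temporarily best and noisy. Theorem 3.1(iii) shows that this changing pattern of noise is essential. Persistence in the means alone cannot produce the failure.

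### 3.3 Bounds for Markov Losses

The next result replaces Assumptions 1–3 by a condition on the dynamics.

**Theorem 3.3.** *Let $(X_t)$ be a stationary Markov chain on a standard Borel space, with marginal law $\pi$ and transition operator $P$. Suppose that, for some $\gamma\in(0,1)$,*

$$\|P-\gamma I\|_{L^2(\pi)\to L^2(\pi)}\le1-\gamma.\tag{1}$$

*If $\ell_t=\ell(X_t)$ for a measurable map $\ell$ into $[0,1]^K$, then FTL satisfies*

$$\mathbb ER_T\le6+5\sqrt{KT\log T/\gamma}.$$

For a reversible chain, (1) says that the spectrum lies in $[2\gamma-1,1]$. It restricts oscillation and leaves persistence free, and the chain need not even be ergodic. It holds with $\gamma=1/2$ for every reversible chain with nonnegative spectrum, such as a vector of independent Gaussian AR(1) processes with coefficients in $[0,1)$. It also holds for every chain, reversible or not, that stays in place with probability at least $\gamma$ from each state.

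### 3.4 Consequences for Related Schemes

**Corollary 3.2.** *Under the respective assumptions, Theorems 3.1 and 3.3 hold for Hedge with any constant learning rate $\eta>0$, after adding $(\log K)/\eta$ to the bounds.*

The usual term $\eta T/8$, which penalizes large learning rates, is thus replaced by a bound that does not depend on $\eta$.

**Corollary 3.3 (Sampled fictitious play).** *Fix any $g_1,\dots,g_T\in[0,1]^K$. Let $\omega_t$ follow the leader of $\sum_{s<t}B_sg_s$, where the $B_s\in\{0,1\}$ are independent fair coins. Then*

$$\mathbb E\sum_{t=1}^T\langle\omega_t,g_t\rangle-\min_k\sum_{t=1}^Tg_t^{(k)}\le8+64\sqrt{KT\log T}.$$

## 4 Conclusion

Under exogenous noise with a bounded signal-to-noise ratio, FTL needs neither a gap nor mixing. In the range of Corollary 3.1, dependence adds a term of order $K\tau$ to its worst-case regret, and the total never exceeds order $\sqrt{KT}$, both up to logarithms.

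We have not determined the exact logarithmic factors, the best dependence on $\kappa$, or the best dependence on $K$ for reversible chains. Theorem 3.1 also does not cover experts that react to the noise, such as autoregressions in the target. Remark 2.2 shows that these require an additional condition.

# Appendix

## A Technical Results

### A.1 Basic Results

The function $\Phi(x)=-\min_kx_k$ is convex and 1-Lipschitz. Let $w(x)$ be minus the unit vector of the smallest index at which $x$ is minimal. It is a subgradient of $\Phi$ at $x$. Define

$$D_uF(x)=F(x+u)+F(x-u)-2F(x),\qquad\Lambda(x,u)=D_u\Phi(x).$$

Then

$$0\le\Lambda(x,u)\le2\|u\|,\qquad|\Lambda(x,u)-\Lambda(x',u)|\le4\|x-x'\|.\tag{A.1}$$

Suppose that $x_i=\min x$. Evaluating one of $\min(x\pm u)$ at $i$ and the other at $k$ gives

$$x_i-x_k+|u_i-u_k|\le\Lambda(x,u)\quad\text{for every }k.\tag{A.2}$$

Telescoping twice gives, for integers $m\ge1$,

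$$D_{mu}F(x)=\sum_{|j|<m}(m-|j|)\,D_uF(x+ju).\tag{A.3}$$

The coefficients in (A.3) sum to $m^2$.

The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ implies that every bounded random variable $W\ge0$ satisfies

$$\mathbb E[W\log W]-\mathbb EW\log\mathbb EW\ge\operatorname{Var}(\sqrt W).\tag{A.4}$$

We also use two standard inequalities (Cesa-Bianchi and Lugosi, 2006, Appendix A).

- *Maximal inequality.* Let $S$ be a sum of $N$ independent centered vectors, each coordinate of which lies in an interval of length $a$. Then $\mathbb E\max_kS_k\le a\sqrt{N\log K/2}$.
- *Khintchine's inequality.* For independent fair signs $\epsilon_s$, we have $\mathbb E|\sum\epsilon_sa_s|\ge(\sum a_s^2/2)^{1/2}$.

For FTL, put $\rho_t=\langle\omega_t,\ell_t\rangle+\min L_{t-1}-\min L_t$. With $x=L_{t-1}$,

$$R_T=\sum_{t=1}^T\rho_t,\qquad\rho_t=\sum_i\omega_t^{(i)}\max_k\big\{x_i-x_k+\ell_t^{(i)}-\ell_t^{(k)}\big\}\in[0,1].\tag{A.5}$$

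### A.2 Entropy and Translation Invariance

For a bounded, compactly supported probability density $p$ on $V$, and for $u\in V$, define

$$H(p)=-\int p\log p,\qquad\delta_m(p,u)=\max_{1\le j\le m}\|p(\cdot+ju)-p\|_1 .$$

Convolving $p$ with a probability measure cannot increase $\delta_m$.

**Lemma A.1.** *Let $u_1,\dots,u_\tau\in V$, let $S=\frac12\sum_s\epsilon_su_s$ with independent fair signs, and let $p'=\mathbb E\,p(\cdot-S)$. If $1\le m\le\sqrt\tau$, then*

$$\frac1\tau\sum_{s=1}^\tau\delta_m(p,u_s)^2\le32\,[H(p')-H(p)].$$

**Proof.** Let $g=\sqrt p$. Let $\nu$ be the probability measure with density $|\widehat g|^2$, where $\widehat g$ is the unitary Fourier transform. Put $a_s(\vartheta)=\sin^2(\langle\vartheta,u_s\rangle/2)$.

Apply (A.4) to $W=p(z-S)$ and integrate over $z$. By Plancherel's theorem,

$$H(p')-H(p)\ge1-\|\mathbb E\,g(\cdot-S)\|_2^2=\int\Big[1-\prod_s(1-a_s)\Big]d\nu\ge\frac12\int\min\Big\{1,\sum_sa_s\Big\}d\nu.$$

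For $j\le m$, the Cauchy–Schwarz inequality and $|\sin jx|\le j|\sin x|$ give

$$\|p(\cdot+ju_s)-p\|_1^2\le4\|g(\cdot+ju_s)-g\|_2^2\le16\int\min\{1,\tau a_s\}\,d\nu.$$

Finally, $\tau^{-1}\sum_s\min\{1,\tau a_s\}\le\min\{1,\sum_sa_s\}$. ∎

The first part of the next lemma is a familiar smoothing device (see Röllin and Ross, 2015). The second part shows that the expected curvature changes little under a shift of size $m^2$, even a shift outside $V$.

**Lemma A.2.** *Let $Z$ have density $p*p'$ on $V$. Let $u\in V$ with $\|u\|\le1$, and put $\delta=\delta_m(p,u)\,\delta_m(p',u)$. For all $x,v\in\mathbb R^K$:*

**(i)** *$|\mathbb E\,D_{ju}F(x+Z)|\le\delta\sup|F|$ for bounded measurable $F$ and $1\le j\le m$;*

**(ii)** *$|\mathbb E\Lambda(x+v+Z,u)-\mathbb E\Lambda(x+Z,u)|\le(1+\|v\|/m^2)\,\delta$.*

**Proof.** For (i), move the second difference onto the density and use

$$D_{ju}(p*p')=\big(p(\cdot+ju)-p\big)*\big(p'-p'(\cdot-ju)\big).$$

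For (ii), let $F=\Phi(\cdot+v)-\Phi$ and $G=D_uF$. Then $|F|\le\|v\|$, and $|G|\le2$ by (A.1). Identity (A.3) can be written as

$$m^2G=D_{mu}F-\sum_{0<j<m}(m-j)\,D_{ju}G.$$

Apply (i) to each term and use $\sum_{0<j<m}(m-j)\le m^2/2$. ∎

## B Proofs

### B.1 Reduction to Curvature

Given $U$, draw two independent copies $(\ell_t')$ and $(\ell_t'')$ of the loss sequence, together with independent fair signs $\epsilon_t$. Put $c_t=(\ell_t'+\ell_t'')/2$ and $u_t=\ell_t'-\ell_t''$. Without changing the law of the losses, we may set

$$\ell_t=c_t+\tfrac12\epsilon_tu_t.$$

Each $u_t$ lies in $\mathsf B=V\cap[-1,1]^K$.

**Lemma B.1.** *Under Assumptions 1–2, $\mathbb E\rho_t\le\mathbb E\Lambda(L_{t-1},nu_t)$.*

**Proof.** Condition on $U$ and on the rounds before $t$. Let $x=L_{t-1}$ and let $i$ be a leader. The function

$$\psi(u)=\max_k\{x_i-x_k+n|u_i-u_k|\}$$

is convex, and it is at most $\Lambda(x,nu)$ by (A.2). Since $\kappa\le n-1$, Assumption 2 gives, for every $k$,

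$$\begin{aligned}
x_i-x_k+\ell_t^{(i)}-\ell_t^{(k)}
&\le x_i-x_k+|\xi_t^{(i)}-\xi_t^{(k)}|+(n-1)\,\mathbb E|\xi_t^{(i)}-\xi_t^{(k)}|\\
&\le\tfrac1n\psi(\xi_t)+\tfrac{n-1}n\,\mathbb E\psi(\xi_t).
\end{aligned}$$

The expected maximum over $k$ is therefore at most $\mathbb E\psi(\xi_t)$. By Jensen's inequality, this is at most $\mathbb E\psi(u_t)$. Now use (A.5). ∎

Let $\zeta$ and $\zeta'$ be uniform on $T^{-1}\mathsf B$, independent of each other and of everything else. They are used only in the analysis. For $A\subseteq[T]$, let $p_A$ be the density of $\zeta+\frac12\sum_{s\in A}\epsilon_su_s$ given all the pairs $(c_s,u_s)$. It is supported in $(T^{-1}+T/2)\mathsf B$. The uniform density maximizes entropy, so

$$H(p_A)-H(p_\varnothing)\le r\log(1+T^2/2)\le2r\log T.\tag{B.1}$$

### B.2 Proof of Theorem 3.1

**Case (i).** Condition on all the pairs $(c_s,u_s)$. Let $G=\Phi-\Phi(\cdot-nu_t)$. Then $|G|\le n$ and $\Lambda(x,nu_t)=G(x+nu_t)-G(x)$. Up to a translation, $L_{t-1}+\zeta$ has density $p_{[t-1]}$. Hence

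$$\mathbb E\Lambda(L_{t-1}+\zeta,nu_t)\le n\,\|p_{[t-1]}(\cdot+nu_t)-p_{[t-1]}\|_1\le n^2\delta_1(p_{[t-1]},u_t).$$

Lemma A.1 with $\tau=1$, together with (B.1), gives

$$\sum_{t=1}^T\delta_1(p_{[t-1]},u_t)^2\le64\,r\log T.$$

By (A.1), removing $\zeta$ costs at most $4/T$ per round. Lemma B.1 and the Cauchy–Schwarz inequality complete the proof.

**Case (ii).** We bound the curvature on average over the directions of past rounds, and then transfer that bound to the current round.

The triple $(c_s,u_s,\epsilon_s)$ can be realized as a fixed function of $U_s$ and the $s$-th term of an independent i.i.d. sequence. The triples are therefore stationary, with mixing coefficient at lag $\tau$ at most $\beta=\beta(\tau)$.

The rounds $t\le4\tau$ contribute at most $4\tau$. Fix $t$ with $4\tau<t\le T$, and set

$$b=\Big\lfloor\frac{t-1}{4\tau}\Big\rfloor,\qquad N=b\tau\ge\frac t8,\qquad m=\lfloor\sqrt\tau\rfloor,\qquad\varepsilon=\frac{128\,r\log T}b+8\beta.$$

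Define the following subsets of $[t-1]$:

$$A=[N],\qquad B=N+[N],\qquad J=2N+\tau+[N].$$

*Step 1: old noise smooths new directions.* We claim that

$$\mathbb E\big[\delta_m(p_A,u_s)\,\delta_m(p_B,u_s)\big]\le\varepsilon\quad\text{for }s\in J\cup\{t\}.\tag{B.2}$$

Let $u^*$ have the law of $u_1$ and be independent of everything else. Split $A$ into $b$ consecutive blocks of length $\tau$. Let $I_1,\dots,I_{\lceil b/2\rceil}$ be the odd-numbered blocks, and let $A_l=I_1\cup\dots\cup I_{l-1}$.

Every $j\in I_l$ lies at least $\tau$ rounds after $A_l$. By monotonicity under convolution, and because $\delta_m^2\le4$,

$$\mathbb E\,\delta_m(p_A,u^*)^2\le\mathbb E\,\delta_m(p_{A_l},u^*)^2\le\mathbb E\,\delta_m(p_{A_l},u_j)^2+4\beta.$$

Average over $j\in I_l$, apply Lemma A.1, and then average over $l$. The entropies telescope, so (B.1) yields

$$\mathbb E\,\delta_m(p_A,u^*)^2\le128\,r\log T/b+4\beta.$$

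Replacing $u^*$ by $u_s$ costs another $4\beta$. The same argument applies to $B$, and Cauchy–Schwarz gives (B.2).

Let $\mathcal G$ be generated by all the pairs $(c_s,u_s)$ and the signs $\epsilon_s$ with $s>2N$. Given $\mathcal G$, the vector

$$Z=\zeta+\zeta'+\tfrac12\sum_{s\le2N}\epsilon_su_s$$

has density $p_A*p_B$. Each point at which we apply Lemma A.2 below equals $Z$ plus a $\mathcal G$-measurable vector. We apply that lemma given $\mathcal G$ and then use (B.2).

*Step 2: curvature in past directions.* Put $S=L_{t-1}+\zeta+\zeta'$. For $i\in J$, let $y_i$ be the value of $S$ when $\epsilon_i$ is set to $-1$. Then

$$\mathbb E\big[\epsilon_i\langle u_i,w(S)\rangle\big]=\tfrac12\,\mathbb E\langle u_i,w(y_i+u_i)-w(y_i)\rangle.$$

With $F=\langle u,w(\cdot)\rangle$, convexity gives

$$\Lambda(y,u)\le\langle u,w(y+u)-w(y-u)\rangle=2\langle u,w(y+u)-w(y)\rangle-D_uF(y).$$

Since $|F|\le1$ for $u=u_i$, Lemma A.2(i) implies

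$$\mathbb E\Lambda(y_i,u_i)\le4\,\mathbb E\big[\epsilon_i\langle u_i,w(S)\rangle\big]+\varepsilon.$$

Sum over $i\in J$ and apply the maximal inequality to $-\sum_{i\in J}\epsilon_iu_i$, conditionally on the $u_i$. This gives

$$\frac1N\sum_{i\in J}\mathbb E\Lambda(y_i,u_i)\le4\sqrt{\frac{2\log K}N}+\varepsilon.\tag{B.3}$$

*Step 3: transfer to round $t$.* For $i\in J$, obtain $S_i$ from $S$ by deleting the terms $\ell_s$ with $|s-i|<\tau$ or $s>t-\tau$. At most $3\tau-2$ terms are deleted, and all have $s>2N$.

The law of $(S_i,u_t)$ is within $\beta$ of that of $(S_i,u^*)$ in total variation. The law of $(S_i,u_i)$ is within $3\beta$ of it. To see the second claim, decouple the rounds $s\ge i+\tau$, then the rounds $s\le i-\tau$, and finally restore the joint law of these two outer groups. By (A.1),

$$\mathbb E\Lambda(S_i,u_t)\le\mathbb E\Lambda(S_i,u_i)+8\beta.$$

For $|j|<n$, both $S+ju_t$ and $y_i$ are within $3\tau+n$ of $S_i$. Since $m^2\ge\tau/4$, the factor in Lemma A.2(ii) is at most $17n$. Two applications of that lemma give

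$$\mathbb E\Lambda(S+ju_t,u_t)\le\mathbb E\Lambda(y_i,u_i)+34n\varepsilon+8\beta.$$

Average over $i\in J$ and use (B.3). Then Lemma B.1, (A.1) and (A.3) yield

$$\mathbb E\rho_t\le\frac8T+n^2\Big(4\sqrt{\frac{2\log K}N}+36n\varepsilon\Big).$$

Since $N\ge t/8$ and $1/b\le8\tau/t$, summing over $t$ proves (ii).

**Case (iii).** Condition on $U$ and extend the $\xi_s$ to an infinite i.i.d. sequence. Fix $t$, and write

$$a=\sum_{s<t}\mu_s,\qquad\Xi_N=\xi_1+\dots+\xi_N,\qquad\phi(N)=\mathbb E\Phi(a+\Xi_N).$$

Convexity, exchangeability and the maximal inequality give

$$\phi(N)-\phi(N-1)\le\mathbb E\langle\xi_N,w(a+\Xi_N)\rangle=\frac{\mathbb E\langle\Xi_N,w(a+\Xi_N)\rangle}N\le\sqrt{\frac{\log K}{2N}}.\tag{B.4}$$

Let $M=\lceil32\kappa^2\rceil$ and $W=\Xi_{t+M}-\Xi_t$. Symmetrization and Khintchine's inequality show that, for all $i,k$,

$$\mathbb E(W_i-W_k)^+=\tfrac12\mathbb E|W_i-W_k|\ge\sqrt{M/32}\;\mathbb E|\xi_t^{(i)}-\xi_t^{(k)}|\ge\mu_t^{(i)}-\mu_t^{(k)}.$$

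Every centered random variable $Q$ and real number $z$ satisfy $z+\mathbb EQ^+\le2\,\mathbb E(z+Q)^+$. For $z\le0$, this follows from $(z+Q)^+\ge z+Q^+$. For $z>0$, both $z$ and $\mathbb EQ^+$ are at most $\mathbb E(z+Q)^+$.

Hence, for $x=L_{t-1}$ and any leader $i$,

$$\max_k\{x_i-x_k+\ell_t^{(i)}-\ell_t^{(k)}\}\le2\,\mathbb E_W\big[x_i+\xi_t^{(i)}+W_i+\Phi(x+\xi_t+W)\big].$$

Take expectations, and use $x_i=-\Phi(x)$ and (B.4):

$$\mathbb E\rho_t\le2[\phi(t+M)-\phi(t-1)]\le2(M+1)\sqrt{\log K/(2t)}.$$

Summing over $t$ proves (iii). ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.1

**Parameters.** Group the experts into $M=\lfloor K/2\rfloor$ pairs. A leftover expert always forecasts $0$. Let $T_0=\min\{T,\lfloor c_0M\tau^2/\lambda\rfloor\}$, and set

$$h=\Big\lceil\max\big\{1728\lambda^2,\ \sqrt{576\lambda T_0/M}\big\}\Big\rceil,\qquad a=\frac{T_0}{Mh}.$$

Choosing $c_0$ small and then $C_0$ large ensures that

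$$12h\le\tau\le T_0,\qquad h\ge288\lambda(a+3\lambda).\tag{B.5}$$

**Construction.** Independently, give each integer time a mark with probability $1/(6h)$ and a uniform label in $[M]$. An *episode* starts at $s$ if $s$ is marked and the preceding $3h-1$ times are not. It lasts $3h$ rounds and belongs to the pair named by the label of $s$. Episodes are disjoint, and each has three phases of $h$ rounds.

| Phase | Forecasts of the pair | Probability that the outcome is 1 |
|---|---|---|
| Rise | $(1,1)$ | $3/4$ |
| Contest | $(1,0)$ | $1/2$ |
| Fall | $(1,1)$ | $1/4$ |

All other forecasts are $0$, and outside episodes the outcome is a fair coin. Let $U_t$ record the current pair and phase, if there is one, and let the outcomes be independent given $U$.

The process $U$ is stationary, and $U_t$ depends only on the marks and labels in $(t-6h,t]$. Thus $\beta(\tau)=0$. Every loss difference is $0$ or $\pm(1-2Y)$, where $Y$ is the outcome. In the latter case its conditional mean is at most $1/2$ in absolute value, and its mean absolute deviation is at least $3/4$. Hence Assumption 2 holds with $\kappa=1$.

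**The active pair leads.** Subtract from every loss the loss of forecasting $0$. This changes neither FTL nor its regret. Let $E$ be the event that no time in $(-3h,0]$ is marked, so $\mathbb P(E)\ge1/2$. On $E$, consider a contest round $t\ge1$. The conditional mean of $L_{t-1}^{(k)}$ is $-h/2$ for both members of the active pair and $0$ for every other expert.

Call a round $t\le T_0$ *bad* if some $L_{t-1}^{(k)}$ differs from its conditional mean by at least $h/4$. Let $\overline N_j$ be the number of marks in $[T_0]$ with label $j$. It is binomial with mean $a/6$, so

$$\mathbb P(\overline N_j>a+3\lambda)\le e^{(e-1)a/6-a-3\lambda}\le e^{-3\lambda}.$$

Suppose that $E$ holds and every $\overline N_j\le a+3\lambda$. Then each expert forecasts $1$ at most $3h(a+3\lambda)$ times in $[T_0]$. By Hoeffding's inequality and (B.5), a given round is bad with conditional probability at most

$$2K\exp\Big(-\frac h{96(a+3\lambda)}\Big)\le2Ke^{-3\lambda}.$$

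The expected number of bad rounds on $E$ is therefore at most $3KTe^{-3\lambda}\le1$.

On $E$, take a contest round that is not bad and starts with the active pair tied. The two members of that pair are then exactly the leaders, and $\rho_t\ge1/2$.

**Counting ties.** Let $N_j$ be the number of episodes of pair $j$ that start in $[3h,T_0-3h]$. It is independent of $E$. Such an episode starts at a given time with probability at least $1/(12hM)$, so $\mathbb EN_j\ge a/24$. Also $\mathbb EN_j^2\le\mathbb E\overline N_j^2\le a+a^2$. Hölder's inequality gives

$$\mathbb E\sqrt{N_j}\ge\frac{(\mathbb EN_j)^{3/2}}{(\mathbb EN_j^2)^{1/2}}\ge c\min\{a,\sqrt a\}.$$

Given $U$, the loss difference within pair $j$ is a simple random walk indexed by the contest rounds of that pair. It makes at least $hN_j$ steps by time $T_0$. The expected number of steps taken from zero equals the expected absolute value of the endpoint. By Khintchine's inequality, this is at least $\sqrt{hN_j/2}$. Since $\rho_t\ge0$ in every round,

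$$\mathbb ER_T\ge\frac14\sum_{j=1}^M\mathbb E\sqrt{hN_j/2}-1\ge c\min\Big\{\frac{T_0}{\sqrt h},\ \sqrt{MT_0}\Big\}-1.$$

We have $h\le C(\lambda^2+T_0/M)$ and $M\ge K/3$. The last expression is thus at least $c\min\{T_0/\lambda,\sqrt{KT_0}\}-1$, with $c$ independent of $C_0$. As $T_0\ge C_0\lambda^2$, the term $-1$ is absorbed for large $C_0$. Substituting the definition of $T_0$ and using $\tau\ge\lambda^2$ proves Theorem 3.2. ∎

**Proof of Corollary 3.1.** The upper bound follows from Theorem 3.1(i)–(ii) and $R_T\le T$. For the lower bound, combine Theorem 3.2 with the following i.i.d. example. The outcomes are fair coins, one expert forecasts $1$, and the others forecast $0$. Khintchine's inequality gives $\mathbb ER_T\ge\sqrt{T/8}$. ∎

### B.4 Proof of Theorem 3.3

Let $\zeta$ be independent of the chain and uniform on $[-1/T,1/T]^K$. Let $f_t(x,z)$ be the density of $(X_t,L_t+\zeta)$ with respect to $\pi\otimes\mathrm{Leb}$. All norms and entropies in this proof refer to that measure.

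Let $P^*$ be the adjoint of $P$, acting on the variable $x$, and define $\Theta f(x,z)=f(x,z-\ell(x))$. By the Markov property, $(X_t,L_{t-1}+\zeta)$ has density $P^*f_{t-1}$, and $f_t=\Theta P^*f_{t-1}$.

Put $d_t=1-\|P^*\sqrt{f_t}\|_2^2\in[0,1]$. The map $\Theta$ preserves entropy. Applying (A.4) under the reversed transition kernel, as in Miclo (1997), gives $d_t\le H(f_{t+1})-H(f_t)$. The vector $L_T+\zeta$ lies in a cube of side $T+2/T$, so

$$\sum_{t=0}^{T-1}d_t\le K\log(1+T^2/2)\le2K\log T.$$

By (1), we may write $P^*=\gamma I+(1-\gamma)Q$ with $\|Q\|\le1$. Expanding the square gives

$$\|g\|_2^2-\|P^*g\|_2^2\ge\frac\gamma{1-\gamma}\|g-P^*g\|_2^2.$$

The function $P^*f_t-(P^*\sqrt{f_t})^2$ is nonnegative with integral $d_t$. Consequently,

$$\|f_t-P^*f_t\|_1\le2\big\|\sqrt{f_t}-P^*\sqrt{f_t}\big\|_2+d_t\le3\sqrt{d_t/\gamma}.$$

Let $\bar f=\sum_{t=0}^{T-1}P^*f_t$. Then $\Theta\bar f=\sum_{t=1}^Tf_t$, and Cauchy–Schwarz yields

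$$\|\Theta\bar f-\bar f\|_1\le2+3\sqrt{2KT\log T/\gamma}.$$

By (A.2) and (A.5), $\rho_t\le\Lambda(L_{t-1},\ell_t)$. Define $G(x,z)=\Phi(z)-\Phi(z-\ell(x))$, so that $|G|\le1$. Using (A.1),

$$\mathbb ER_T\le4+\int\Lambda(z,\ell(x))\,\bar f=4+\int G\,(\Theta\bar f-\bar f)\le6+5\sqrt{KT\log T/\gamma}.\qquad∎$$

### B.5 Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** Sections B.1, B.2 and B.4 bound $\mathbb E\sum_t\rho_t$. They apply unchanged when every $L_t$ is translated by a fixed vector $v$, with $v$ included in $a$ in Case (iii).

Take $v=-\Gamma/\eta$, where $\Gamma$ has independent standard Gumbel coordinates and is independent of the losses. Averaged over $\Gamma$, the FTL weights for $v+L_{t-1}$ are the Hedge weights. If $k^*$ minimizes $L_T$, telescoping shows that this translated FTL has regret at most

$$\sum_t\rho_t+v_{k^*}-\min_kv_k.$$

The last two terms together have expectation $(\log K)/\eta$. ∎

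**Proof of Corollary 3.3.** The losses $\ell_t=B_tg_t$ satisfy Assumptions 1–2 with a constant environment and $\kappa=1$. Moreover,

$$\mathbb E\langle\omega_t,\ell_t\rangle=\tfrac12\mathbb E\langle\omega_t,g_t\rangle,\qquad\mathbb E\min_kL_T^{(k)}\le\tfrac12\min_k\sum_tg_t^{(k)}.$$

The regret on $(g_t)$ is therefore at most twice the bound in Theorem 3.1(i) with $n=2$ and $r=K$. ∎
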